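# Fully distributed PageRank computation at the optimal exponential rate with sublinear communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an asynchronous PageRank algorithm for arbitrary directed networks that only writes along outgoing links and does not use the network size $N$. For damping factor $\alpha$, it has three properties: 1) its mean-square error decays at the rate $1-(1-\alpha^2)/N$ per step; 2) for fixed $\alpha$, a page with $d$ outgoing links sends on average $O(d/\log d)$ messages per activation, where earlier exponentially convergent methods send $d$; 3) six scalars per page suffice. With more storage, $O(1)$ messages per activation suffice whenever $d=O(1/(1-\alpha))$. Lower bounds show that neither the rate nor the order $d/\log d$ can be improved.

## I. Problem Statement

PageRank [2] scores the pages of a network by the long-run behaviour of a random surfer. Consider $N$ pages, where page $k$ links to $d_k\ge1$ pages, and let $m=\sum_k d_k$. The $k$-th column $\mathbf a_k$ of the hyperlink matrix $A$ is the uniform probability vector on the out-neighbours of $k$. Fix $\alpha\in(0,1)$ and write
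$$\beta=1-\alpha,\qquad B=I-\alpha A,\qquad \mathbf y=\beta\mathbf 1 .$$

**Definition 1 (Scaled PageRank).** The scaled PageRank vector is $\mathbf x^*=B^{-1}\mathbf y$.

The matrix $B^{-1}=\sum_{i\ge0}\alpha^iA^i$ is nonnegative with column sums $1/\beta$. Hence the entries of $\mathbf x^*$ are at least $\beta$ and sum to $N$.

We work in the model of Dai and Freris [1]. At step $t=0,1,\dots$ one page $\theta_t$ is activated, and the $\theta_t$ are independent and uniform. The active page can contact only its out-neighbours. Pages do not know $N$, $t$ or their incoming links, and scalars are exact real numbers. A *message* carries one scalar over one link.

The first randomized distributed schemes relied on time averaging and converged sub-exponentially [3]. Dai and Freris [1, Proposition 2] showed that a randomized Matching Pursuit converges in mean square at the rate $1-\sigma^2/N$. Here $\sigma$ is the smallest singular value of $\hat B$, the matrix $B$ with normalized columns. Without self-links, the entries of $\hat B^{\top}\mathbf 1$ lie in $(0,\beta]$, so $\sigma^2\le\beta^2$.

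The best guarantee we know in this model belongs to the randomized *push* method, analysed by Suzuki and Ishii [5] and, for more general systems, by Frommer and Szyld [6]; see also [4], [7]. Its expected $l_1$ error contracts by $1-\beta/N$ per step. Both methods use every outgoing link at every activation. The resulting bound for push is $O(m/\beta)$ messages per digit of accuracy.

Methods based on random walks or random sparsification [8]–[10] can use fewer links, but their cost is in general polynomial in the inverse accuracy. Faster algorithms are known on a single machine [11], [12] and with all-to-all communication [13], but they do not run in this model.

Our algorithm combines sampled updates with occasional exact corrections. This principle comes from sequential Monte Carlo [14] and variance-reduced optimization [15], [16]. Its closest use is by Jin, Karmarkar, Sidford and Wang [17]. They sample the increments of value iteration, and their bound for the transposed linear system is $\tilde O(m+N/\beta^2)$ time. These methods correct all coordinates together, in global epochs. Here each page must correct its own errors at its own times, and we also ask that nothing be lost in the exponential rate.

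Put
$$\rho=1-\frac{1-\alpha^2}{N}.$$
The proposed algorithm has the following properties. All $O(\cdot)$ and $\Omega(\cdot)$ statements assume $\alpha\ge1/2$.

1. On every network, $\mathbb E\|\mathbf x_t-\mathbf x^*\|^2\le N(N+\mathrm e\,t)\rho^t$ for all $t$ (Proposition 2).
2. A page of out-degree $d$ needs only $O\big(1+\beta d/\log(2+\beta d)\big)$ messages per activation, amortized. For any $\eta>0$, storage of $O(1+1/\eta)$ scalars suffices if the term $1$ is replaced by $O_\eta(\beta^{-\eta})$ (Proposition 3).
3. The message bound per digit of accuracy falls from $O(m/\beta)$ to $O\big(N/\beta+m/\log(2+\beta m/N)\big)$ (Proposition 4).
4. No algorithm in the model has a better worst-case rate. For $d\ge\beta^{-2}$, the per-page message bound is optimal up to an absolute constant (Propositions 5 and 6).

## II. The proposed algorithm

We write $\mathbf e_k$ for the $k$-th unit vector, $\|\cdot\|$ for the $l_2$ norm and $\preceq$ for the positive semidefinite order. Inequalities between vectors are entrywise, and $r_{t,k}$ is the $k$-th entry of $\mathbf r_t$.

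### A. Problem Reformulation

An exact push at page $k$ adds the residual $r_k$ to the estimate $x_k$, sets $r_k$ to zero, and adds $\alpha r_k\mathbf a_k$ to the residual vector. It therefore multiplies the residual by
$$Q_k=I-B\mathbf e_k\mathbf e_k^{\top}.$$
If $\mathbf a_k$ is replaced by the unit vector of one random out-neighbour, the error in $\mathbf a_k$ has covariance
$$C_k=\operatorname{diag}(\mathbf a_k)-\mathbf a_k\mathbf a_k^{\top}\succeq0 .$$

We study second moments through the maps
$$\mathcal M(X)=\frac1N\sum_kQ_kXQ_k^{\top},\qquad \mathcal C(\mathbf w)=\sum_kw_kC_k,\qquad H=\Big(1-\frac1N\Big)I+\frac{\alpha^2}{N}A .$$
Both $\mathcal M$ and $\mathcal C$ are linear and order preserving, and $0\preceq\mathcal C(\mathbf w)\preceq\operatorname{diag}(A\mathbf w)$ for $\mathbf w\ge0$. The matrix $H$ is nonnegative with column sums $\rho$.

The next identity shows that an exact push leaves a slack with precisely the shape of the sampling covariance. It is a matrix form of the law of total variance, which plays a related role for Markov decision processes [18].

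**Proposition 1.** For every $\mathbf w\in\mathbb R^N$,
$$\mathcal M(\operatorname{diag}\mathbf w)+\frac{\alpha^2}{N}\,\mathcal C(\mathbf w)=\operatorname{diag}(H\mathbf w).\tag{1}$$
Moreover, if $0\preceq X\preceq\operatorname{diag}\mathbf w$, then for all $i\ge0$,
$$\operatorname{tr}\big(B^{-1}\mathcal M^i(X)B^{-\top}\big)\le\beta^{-2}\rho^i\,\mathbf 1^{\top}\mathbf w.\tag{2}$$

*Proof.* We have $Q_k\mathbf e_k=\alpha\mathbf a_k$, and $Q_k\mathbf e_i=\mathbf e_i$ for $i\ne k$. Thus
$$Q_k\operatorname{diag}(\mathbf w)Q_k^{\top}+\alpha^2w_kC_k=\operatorname{diag}(\mathbf w-w_k\mathbf e_k+\alpha^2w_k\mathbf a_k).$$
Averaging over $k$ gives (1). By induction, (1) gives $\mathcal M^i(X)\preceq\operatorname{diag}(H^i\mathbf w)$. Since $\|B^{-1}\mathbf e_k\|\le\mathbf 1^\top B^{-1}\mathbf e_k=1/\beta$, (2) follows. ∎

In particular, taking $X=\mathbf y\mathbf y^\top$ shows that exact push has mean-square error at most $N^2\rho^t$. The task is to keep this rate while omitting most of the messages.

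### B. The algorithmic description

A page usually *lends* the pushed amount to a small sample of its out-neighbours, who treat it as ordinary residual. Later it recalls the loan and distributes the amount exactly. Residuals may become negative.

Let $n_0,\dots,n_{d-1}$ be the out-neighbours of page $k$. To draw a *sample of size $s$*, the page takes fresh independent $U,V$, uniform on $[0,1)$, and forms
$$\hat{\mathbf a}=\frac1s\sum_{i=0}^{s-1}\mathbf e_{n_{\lfloor d\,\operatorname{frac}(U+iV)\rfloor}} .$$
This is two-point sampling in the manner of [19]. The variable $\operatorname{frac}(U+iV)$ is uniform and independent of $V$, and $\operatorname{frac}((i'-i)V)$ is uniform for $i'\neq i$. The $s$ points are therefore uniform and pairwise independent, so
$$\mathbb E\hat{\mathbf a}=\mathbf a_k,\qquad \operatorname{Cov}(\hat{\mathbf a})=C_k/s.\tag{3}$$

Each page divides its own activations into cycles according to a schedule.

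**Definition 2 (Schedule).** A schedule consists of a cycle length $K\ge1$, blocks $I_1,\dots,I_K$, and sample sizes $s_1,\dots,s_{K-1}$. Each $I_j$ is an interval of positive integers with largest element $j$, and $I_K=\{1,\dots,K\}$. For $i<j$, the block $I_i$ is either contained in $I_j$ or disjoint from it. The schedule is *admissible* if
$$\sum_{j<K:\ i\in I_j}\frac{|I_j|}{s_j}\le\frac{\alpha^{2(K-1)}}{4}\qquad\text{for every }i.\tag{4}$$

Different pages may use different schedules.

---

**Algorithm 1: Push with recalled loans**

*Initialization:* Set $\mathbf x=\mathbf 0$ and $\mathbf r=\mathbf y$, with no open loans.

*Iterations:* For $t=0,\dots,T-1$, let $k=\theta_t$, and suppose this is the $j$-th activation in the current cycle of page $k$.

1. Set $u\leftarrow\alpha r_k$, then $x_k\leftarrow x_k+r_k$, then $r_k\leftarrow0$.
2. *Recall* each open loan $(u',\hat{\mathbf a}')$ of page $k$ whose block lies in $I_j$: set $\mathbf r\leftarrow\mathbf r-u'\hat{\mathbf a}'$ and $u\leftarrow u+u'$, and erase the loan.
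3. If $j<K$, *lend*: draw a sample $\hat{\mathbf a}$ of size $s_j$, set $\mathbf r\leftarrow\mathbf r+u\hat{\mathbf a}$, and open the loan $(u,\hat{\mathbf a})$ with block $I_j$.
4. If $j=K$, *settle*: set $\mathbf r\leftarrow\mathbf r+u\mathbf a_k$ and start a new cycle.

*Return:* $\mathbf x$.

---

We denote by $\mathbf x_t,\mathbf r_t$ the values after $t$ steps.

**Remark 1.** By induction, the blocks of the loans open just before activation $j$ partition $\{1,\dots,j-1\}$, and the recalled ones partition $I_j\setminus\{j\}$. So if the cycle's activations occur at steps $t_1<\dots<t_K$, the amount lent at step $t_j$ is
$$u=\alpha\sum_{i\in I_j}r_{t_i,k}.\tag{5}$$

**Remark 2.** The schedule with $K=1$ is admissible and gives exact push. A page of small degree can always use it.

### C. Convergence analysis

Assume that all schedules are admissible. If step $t$ opens a loan $(u,\hat{\mathbf a})$ with sample size $s$, define
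$$\boldsymbol\xi_t=u(\hat{\mathbf a}-\mathbf a_{\theta_t}),\qquad z_t=u^2/s .$$
Let $\tau_t$ be the step at which this loan is recalled, and $c_t$ the step at which its cycle is settled. If step $t$ is a settlement, put $\boldsymbol\xi_t=\mathbf 0$, $z_t=0$ and $\tau_t=c_t=t$.

Then $t\le\tau_t\le c_t$, and $\tau_t,c_t$ are almost surely finite stopping times of the activation sequence $\theta$ alone. For fixed $t$, the variables $\mathbf r_t$, $\boldsymbol\xi_t$ and $z_t$ are bounded.

**Propagation of the errors.** One step of Algorithm 1 reads
$$\mathbf r_{t+1}=Q_{\theta_t}\mathbf r_t+\boldsymbol\xi_t-\sum_{i<t:\ \tau_i=t}\boldsymbol\xi_i,\qquad B\mathbf x_{t+1}=B\mathbf x_t+(I-Q_{\theta_t})\mathbf r_t .$$
Adding these equations and summing over $t$ gives the conservation law
$$B\mathbf x_T+\mathbf r_T=\mathbf y+\sum_{t<T\le\tau_t}\boldsymbol\xi_t .$$
Fix $T$. Put $\Phi_q=Q_{\theta_{T-1}}\cdots Q_{\theta_q}$ with $\Phi_T=I$, and let $\tau'_t=\min(\tau_t,T-1)$ for $t<T$. Unrolling the recursion and then using the conservation law, we obtain
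$$\mathbf r_T=\Phi_0\mathbf y+\sum_{t<T}\big(\Phi_{t+1}-1_{\{\tau_t<T\}}\Phi_{\tau_t+1}\big)\boldsymbol\xi_t,\tag{6}$$
$$\mathbf y-B\mathbf x_T=\Phi_0\mathbf y+\sum_{t<T}\big(\Phi_{t+1}-\Phi_{\tau'_t+1}\big)\boldsymbol\xi_t.\tag{7}$$

Condition on the whole sequence $\theta$. The matrices in (6) and (7) become deterministic. By (3), the $\boldsymbol\xi_t$ are martingale differences with respect to the samples, and
$$\mathbb E[\boldsymbol\xi_t\boldsymbol\xi_t^{\top}\mid\theta]=\mathbb E[z_t\mid\theta]\,C_{\theta_t}.$$
Hence all cross terms between different summands vanish in the second moments of (6) and (7). We bound the contribution of each $\boldsymbol\xi_t$ using
$$(F-G)C(F-G)^{\top}\preceq2FCF^{\top}+2GCG^{\top}\qquad(C\succeq0).$$

Now remove the conditioning. Let $\tau$ be any of $t,\tau_t,\tau'_t$, and let $t\le q<T$. The matrix $Y=1_{\{\tau=q\}}z_tC_{\theta_t}$ depends only on $\theta_0,\dots,\theta_q$ and the seeds $U,V$. It is therefore independent of $\Phi_{q+1}$, and
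$$\mathbb E\big[\Phi_{q+1}Y\Phi_{q+1}^{\top}\big]=\mathcal M^{T-1-q}(\mathbb EY).$$
Define nonnegative vectors $\mathbf f_q$, which do not depend on $T$, by
$$f_{q,k}=\mathbb E\sum_{t\le q}1_{\{\theta_t=k\}}\,z_t\big(1_{\{t=q\}}+1_{\{\tau_t=q\}}\big).$$
For $q<T$, define $\mathbf f'_q$ in the same way with $\tau'_t$ in place of $\tau_t$. With $R_T=\mathbb E\,\mathbf r_T\mathbf r_T^{\top}$, we have shown that
$$R_T\preceq\mathcal M^T(\mathbf y\mathbf y^{\top})+2\sum_{q<T}\mathcal M^{T-1-q}\big(\mathcal C(\mathbf f_q)\big),\tag{8}$$
$$\mathbb E(\mathbf y-B\mathbf x_T)(\mathbf y-B\mathbf x_T)^{\top}\preceq\mathcal M^T(\mathbf y\mathbf y^{\top})+2\sum_{q<T}\mathcal M^{T-1-q}\big(\mathcal C(\mathbf f'_q)\big).\tag{9}$$

**Size of the errors.** We claim that for every $\gamma>\rho$, every $T$ and every page $k$,
$$\sum_{q<T}\gamma^{-q-1}f_{q,k}\le\frac{\alpha^2}{2N}\sum_{t<T}\gamma^{-t-1}(R_t)_{kk},\tag{10}$$
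and that the same bound holds for $f'_{q,k}$.

Consider a cycle $t_1<\dots<t_K$ of page $k$. A loan opened at $t_j<T$ contributes at most two terms $z_{t_j}\gamma^{-q-1}$ inside the expectation on the left, each with $t_j\le q\le t_K$. By (5) and the Cauchy–Schwarz inequality,
$$z_{t_j}\le\alpha^2\frac{|I_j|}{s_j}\sum_{i\in I_j}r_{t_i,k}^2 .$$
For $i\in I_j$ we have $\gamma^{-q}\le\gamma^{-t_i}\rho^{-(t_K-t_i)}$, because $\gamma>\rho$ and $\rho<1$. Exchange the sums over $i$ and $j$ and apply (4). The left side of (10) is then at most
$$\frac{\alpha^{2K}}{2}\sum_{t<T}\gamma^{-t-1}\,\mathbb E\big[1_{\{\theta_t=k\}}\,r_{t,k}^2\,\rho^{-(c_t-t)}\big].$$

Given the history through step $t$, the delay $c_t-t$ is a sum of at most $K-1$ independent geometric waiting times. Each such time $G$ satisfies
$$\mathbb E\rho^{-G}=\sum_{n\ge1}\frac1N\Big(1-\frac1N\Big)^{n-1}\rho^{-n}=\frac{1/N}{\rho-1+1/N}=\alpha^{-2}.$$
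The delay therefore contributes a factor of at most $\alpha^{-2(K-1)}$. Finally, $\theta_t$ is uniform and independent of $\mathbf r_t$, which proves (10).

Inequality (8) bounds the residuals by the sampling errors, and (10) bounds the sampling errors by the residuals. The identity (1) closes this loop and gives our main result.

**Proposition 2.** For every network, every $\alpha\in(0,1)$ and every choice of admissible schedules, Algorithm 1 satisfies, for all $T\ge0$,
$$\boxed{\ \mathbb E\|\mathbf x_T-\mathbf x^*\|^2\le N^2\Big(1+\frac{\mathrm e\,T}{N}\Big)\Big(1-\frac{1-\alpha^2}{N}\Big)^{T}.\ }\tag{11}$$

*Proof.* Fix $\gamma>\rho$. Let $\mathbf b=N\beta^2\mathbf 1$, so that $\mathbf y\mathbf y^{\top}\preceq\operatorname{diag}\mathbf b$. The vector $\mathbf w=\sum_{i\ge0}\gamma^{-i-1}H^i\mathbf b$ is nonnegative and satisfies
$$\gamma\mathbf w=H\mathbf w+\mathbf b,\qquad\mathbf 1^{\top}\mathbf w=\frac{N^2\beta^2}{\gamma-\rho}.$$
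Put $W=\operatorname{diag}\mathbf w$ and $Z=\operatorname{diag}\mathbf b+\frac{\alpha^2}{N}\mathcal C(\mathbf w)$. By (1), $\gamma W=\mathcal M(W)+Z$. Iterating this equation and dropping the positive semidefinite remainder gives
$$\sum_{i=0}^{T}\gamma^{-i-1}\mathcal M^i(Z)\preceq W\qquad\text{for all }T.\tag{12}$$

We prove by induction that $S_T:=\sum_{t=0}^T\gamma^{-t-1}R_t\preceq W$, starting from $S_{-1}=0$. If $S_{T-1}\preceq W$, then (10) gives
$$\mathbf f:=\sum_{q<T}\gamma^{-q-1}\mathbf f_q\le\frac{\alpha^2}{2N}\mathbf w .$$
Sum (8) over the horizons $t=0,\dots,T$ with weights $\gamma^{-t-1}$, and substitute $i=t-1-q$ in the double sum. Together with (12), this yields
$$S_T\preceq\sum_{i=0}^T\gamma^{-i-1}\mathcal M^i\big(\mathbf y\mathbf y^{\top}+2\mathcal C(\mathbf f)\big)\preceq\sum_{i=0}^T\gamma^{-i-1}\mathcal M^i(Z)\preceq W,$$
which completes the induction.

The version of (10) for $\mathbf f'_q$ now gives $\sum_{q<T}\gamma^{-q-1}\mathbf f'_q\le\frac{\alpha^2}{2N}\mathbf w$. We have $\mathbf x^*-\mathbf x_T=B^{-1}(\mathbf y-B\mathbf x_T)$ and $\mathcal C(\mathbf f'_q)\preceq\operatorname{diag}(A\mathbf f'_q)$. Applying (2) to each term of (9), we get
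$$\mathbb E\|\mathbf x_T-\mathbf x^*\|^2\le N^2\rho^T+\frac{2}{\beta^2}\sum_{q<T}\rho^{T-1-q}\,\mathbf 1^{\top}\mathbf f'_q\le N^2\rho^T+\frac{\alpha^2N\gamma^T}{\gamma-\rho}.$$
For $T=0$, the first inequality is already (11). For $T\ge1$, choose $\gamma=\rho(1+1/T)$. Then $\gamma^T\le\mathrm e\rho^T$ and $\gamma-\rho=\rho/T\ge\alpha^2/T$, and (11) follows. ∎

### D. Distributed implementation

Every nonlocal operation in Algorithm 1 adds a scalar to the residual of an out-neighbour. No value is read from another page. A page stores $x_k$, $r_k$, its position in the cycle, and the triple $(u,U,V)$ of each open loan.

A loan of sample size $s$ costs at most $2s$ messages, including its recall. A settlement costs $d_k$ messages. We say that a page has *budget* $\mu$ if, for every $J$, it sends at most $\mu J$ messages in its first $J$ activations.

**Proposition 3.** Let $\alpha\ge1/2$. A page of out-degree $d$ has admissible schedules with the following costs, where the implied constants are absolute.

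(a) Storage of $O(\beta^{-1}\log(2+\beta d))$ scalars and budget
$$O\Big(1+\frac{\beta d}{\log(2+\beta d)}\Big).$$

(b) For any integer $L\ge1$, storage of $3L+3$ scalars and budget
$$O\Big(L^4\beta^{-4/L}+\frac{\beta d}{\log(2+\beta d)}\Big).$$

The schedules depend only on $\alpha$, $d$ and $L$.

*Proof.* Set
$$D=2+\beta d,\qquad K=1+\Big\lfloor\frac{\ln D}{8\ln(1/\alpha)}\Big\rfloor,\qquad g=\alpha^{-2(K-1)}\le D^{1/4}.$$
Since $\beta\le\ln(1/\alpha)\le2\beta$ and $\beta\le1/2$, we have $\frac{\ln D}{16\beta}\le K\le\frac{\ln D}{\beta}$. Settlements thus contribute at most $d/K\le16\beta d/\ln D$ to the budget. Note also that $D/\ln D\le3+\beta d/\ln D$.

(a) For $j<K$, take $I_j=\{j\}$ and $s_j=\lceil4g\rceil$. Then (4) holds and the storage is $3K$ scalars. Loans contribute at most $2\lceil4g\rceil=O(D/\ln D)$ to the budget.

(b) We merge loans like the digits of a counter, a device familiar from [20]. Let $h=\max(2,\lceil K^{1/L}\rceil)\le2K^{1/L}$. The *level* of $j<K$ is the largest $\ell$ such that $h^\ell$ divides $j$, so $0\le\ell<L$. For $j$ of level $\ell$, take
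$$I_j=\big\{h^{\ell+1}\lfloor j/h^{\ell+1}\rfloor+1,\dots,j\big\},\qquad s_j=\lceil4gLh^{\ell+2}\rceil .$$

Let $i<j<K$. If $i\notin I_j$, the blocks $I_i$ and $I_j$ are disjoint. If $i\in I_j$, then $i$ has level at most $\ell$, and so $I_i\subset I_j$. Thus we have a schedule. Each $i$ lies in at most $h$ blocks of each level, and each of these blocks has $|I_j|/s_j\le1/(4gLh)$. This proves (4).

A loan of level $\ell$ opened at activation $i$ is recalled at activation $\min(i+h^\ell,K)$. Indeed, the activations in between have lower level, and the block of that activation contains $i$. One slot per level therefore suffices: an activation of level $\ell$ empties slots $0,\dots,\ell$ and fills slot $\ell$. The storage is $3L+3$ scalars.

At most $J/h^\ell$ of the first $J$ activations have level $\ell$. Each of the corresponding loans costs at most $10gLh^{\ell+2}$ messages. The loans thus contribute to the budget at most
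$$10gL^2h^2\le40\,L^2\beta^{-2/L}D^{1/4}(1+\ln D)^2\le20L^4\beta^{-4/L}+20D^{1/2}(1+\ln D)^4 .$$
The last term is $O(D/\ln D)$. ∎

**Remark 3.** For fixed $\alpha$, part (b) with $L=1$ gives six scalars and budget $O(d/\log d)$ as $d\to\infty$. Taking $L=\lceil4/\eta\rceil$ gives the trade-off stated in Section I.

To count messages over the whole network, we use a weaker form of (11). Since $\rho^t\le\mathrm e^{-\beta t/N}$ and $(1+\mathrm e\,v)\mathrm e^{-\beta v/2}\le3/\beta$ for $v\ge0$,
$$\mathbb E\|\mathbf x_t-\mathbf x^*\|^2\le\frac{3N^2}{\beta}\,\mathrm e^{-\beta t/(2N)}.\tag{13}$$

**Proposition 4.** Let $\alpha\ge1/2$, $\varepsilon,\delta\in(0,1)$ and $\Lambda=\ln\frac{3N^2}{\beta^3\varepsilon^2\delta}$. Run Algorithm 1 for $T=\lceil2N\Lambda/\beta\rceil$ steps with the schedules of Proposition 3(a). With probability at least $1-\delta$, every page satisfies $|x_{T,k}-x_k^*|\le\varepsilon x_k^*$. The expected number of messages is
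$$O\Big(\Big(\frac N\beta+\frac{m}{\log(2+\beta m/N)}\Big)\Lambda\Big).$$

*Proof.* By (13), the mean-square error is at most $\varepsilon^2\beta^2\delta$. Markov's inequality and $x_k^*\ge\beta$ give the accuracy claim.

Each page is activated $T/N$ times in expectation, so it remains to sum the budgets. The second derivative of $v/\ln(2+v)$ has the sign of $2v-(4+v)\ln(2+v)$. This is negative for $v\ge0$, because $\ln(2+v)>\ln(1+v/2)\ge2v/(4+v)$. Jensen's inequality then gives
$$\sum_k\frac{d_k}{\ln(2+\beta d_k)}\le\frac{m}{\ln(2+\beta m/N)},$$
and the message bound follows. ∎

## III. Illustrative Examples

The table lists admissible schedules for a page with $d=1000$ links. The entries are guarantees computed from (4) and the message costs in Section II-D; no simulation is involved. Bound (11) holds for every row.

| $\alpha$ | $K$ | Blocks, $j<K$ | $s_j$ | Scalars | Budget |
|---|---|---|---|---|---|
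| any | 1 | exact push | – | 2 | 1000 |
| 0.85 | 4 | $\{1,\dots,j\}$ | $32j$ | 6 | 346 |
| 0.85 | 6 | $\{j\}$ | 21 | 18 | 209 |
| 0.99 | 50 | $\{j\}$ | 11 | 150 | 42 |

## IV. Discussions

The best worst-case mean-square rate in the model of [1] is $1-(1-\alpha^2)/N$. Pages of large degree can attain it while leaving most of their links idle at most activations. Compared with exact push, the price is extra storage and the factor $1+\mathrm e\,t/N$. The budgets are amortized, since a settlement still uses all the links of a page.

We leave open: 1) whether the budget of Proposition 3(a) can be attained with storage bounded independently of $\alpha$ and $d$; 2) the exact order of the best budget for $d<\beta^{-2}$; 3) whether smaller budgets are possible if they are required only as $t\to\infty$.

## V. Appendix – Lower bounds

The lower bounds hold for a wider class of algorithms, which we call *local*. Every page knows $N$, $\alpha$, its own label, its outgoing links, a shared random string and the activations so far. The active page may contact any of its out-neighbours and exchange unlimited information with them in both directions. There is no other communication, and storage is unlimited. The estimate $x_{t,k}$ is a function of what page $k$ has seen. This class contains Algorithm 1, exact push and the method of [1].

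Both proofs use the standard indistinguishability method of distributed computing (see, e.g., [21]). We run the algorithm on two networks $G,G'$ with the same randomness. The networks differ only in the outgoing links of one page $p_0$.

At least $N/2-1$ *feeder* pages have no incoming links and link only to $p_0$. No other page links to $p_0$. Its PageRank $x_0^*$ is therefore the same in both networks, and
$$x_0^*\ge\beta\big(1+\alpha(N/2-1)\big)\ge\alpha\beta N/2 .\tag{14}$$
If a page has the same view in both runs while its two PageRank values differ by $\Delta$, its two squared errors sum to at least $\Delta^2/2$.

**Proposition 5.** Let $N\ge8$ and $0\le t\le\frac N2\lfloor N/4\rfloor$. For every local algorithm there is a network with $N$ pages on which
$$\mathbb E\|\mathbf x_t-\mathbf x^*\|^2\ge\frac{\alpha^4\beta^2}{32}N^2\rho^t .$$

*Proof.* Let $n=\lfloor N/4\rfloor$. Take two directed paths $p_1\to\dots\to p_n$ and $p'_1\to\dots\to p'_n$, each ending in a self-link. Page $p_0$ links only to $p_1$ in $G$ and only to $p'_1$ in $G'$. All remaining pages are feeders. For $1\le i\le n$, the two PageRank values of $p_i$ differ by at least $\alpha^ix_0^*$.

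Let $F_0=0$. Set $F_{q+1}=F_q+1$ if $F_q<n$ and $\theta_q=p_{F_q}$, and $F_{q+1}=F_q$ otherwise. If a page $p_i$ with $i>F_{q+1}$ takes part in an exchange at step $q$, all participants lie on the first path and have index above $F_q$. By induction, every $p_i$ with $i>F_t$ has the same view in both runs after $t$ steps.

The variable $F_t$ has the law of $\min(n,X)$, where $X\sim\mathrm{Bin}(t,1/N)$. Considering page $p_{F_t+1}$ alone, the two mean-square errors sum to at least
$$\tfrac12(\alpha x_0^*)^2\,\mathbb E\big[\alpha^{2X}1_{\{X<n\}}\big]=\tfrac12(\alpha x_0^*)^2\rho^t\,\mathbb P(X'<n),$$
where $X'\sim\mathrm{Bin}\big(t,\alpha^2/(N\rho)\big)$. Since $\mathbb EX'\le t/N\le n/2$, Markov's inequality shows that this probability is at least $1/2$. Apply (14) and take the larger of the two errors. ∎

Taking $t$ of order $N^2$ and letting $N\to\infty$ shows that no local algorithm can replace $1-\alpha^2$ in (11) by a larger constant, even with a prefactor polynomial in $N$ and $t$.

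**Proposition 6.** Let $N=4d$, $C\ge1$, $0<\lambda\le1$ and $\mu>0$. Suppose that a local algorithm has the following two properties on every network with $N$ pages and for every $t$:

1. $\mathbb E\|\mathbf x_t-\mathbf x^*\|^2\le CN^2\mathrm e^{-\lambda t/N}$;
2. a page of out-degree $d$ initiates at most $\mu t/N$ contacts in expectation during the first $t$ steps.

Then
$$\mu\ge\frac{\lambda d}{2+2\ln(32Cd/\alpha^4)} .$$

*Proof.* Take disjoint sets $P,P'$ of $d$ pages each, in which every page links only to itself. Page $p_0$ links to all of $P$ in $G$ and to all of $P'$ in $G'$. The remaining $N/2-1$ pages are feeders. By (14), the two PageRank values of a page in $P$ differ by
$$\frac{\alpha x_0^*}{\beta d}\ge\frac{\alpha^2N}{2d}.$$

Let $t=\lfloor Nd/(2\mu)\rfloor$. In the run on $G$, the expected number of pages of $P$ not yet contacted by $p_0$ is at least $d/2$. Each such page has the same view in both runs. Adding the two mean-square errors gives
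$$2CN^2\mathrm e^{-\lambda t/N}\ge\frac d2\cdot\frac12\Big(\frac{\alpha^2N}{2d}\Big)^2=\frac{\alpha^4N^2}{16d}.$$
Hence $\lambda t/N\le\ln(32Cd/\alpha^4)$. The claim follows from $t/N\ge d/(2\mu)-1$ and $\lambda\le1$. ∎

With $C=3/\beta$ and $\lambda=\beta/2$, even the weaker guarantee (13) forces a budget of $\Omega\big(\beta d/\log(d/\beta)\big)$. For $d\ge\beta^{-2}$, both $\log(d/\beta)$ and $\log(2+\beta d)$ are of order $\log d$, and $\beta d\ge\sqrt d$. In this range Proposition 3(a) is therefore optimal up to an absolute constant. For $d\ge\beta^{-6}$, so is the six-scalar schedule.
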